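# Optimal Uplink-Downlink Scheduling of Vector Plants with an Intermittently Harvesting Sensor Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a wireless networked control system in which an energy harvesting sensor decides, in every slot, whether a half-duplex controller listens on the uplink, transmits on the downlink, or stays idle. The plant is linear with Gaussian noise, the controller is deadbeat, and the cost is the discounted sum of the squared norms of the state. Known structural results describe optimal schedules for scalar plants by thresholds. We show that for vector plants the optimal schedule can encode arbitrary polynomial-space computations.

Fix any rational discount factor, drop probabilities below one, battery size, and bounded harvest distribution that gives positive probability to an empty harvest. For every set of integers decidable in polynomial space and every $k$, we construct in time polynomial in $k$ a nilpotent plant and $2^k$ equally spaced states on a line. The downlink is optimal at the $r$-th state if and only if $r$ belongs to the set. Hence, when the dimension is part of the input, finding an optimal action is PSPACE-hard. The optimal policy can have $2^k-1$ thresholds on one line in dimension polynomial in $k$, and it has no polynomial-size circuit in general unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. The same conclusions hold for event-triggered estimation with a linear predictor and a transmission price. These results concern exact optimality and do not exclude approximation algorithms.

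**Keywords:** Wireless networked control system (WNCS), half-duplex controller, energy harvesting, Markov decision process (MDP), threshold structure, computational complexity.

## I. Introduction

### A. Literature Review

A WNCS closes its loop over an uplink from the sensor to the controller and a downlink from the controller to the actuator. A half-duplex controller can use only one of them at a time, and a battery-powered sensor cannot always afford the uplink. The resulting scheduling problem is an MDP on a continuous state space. Much of the literature aims to show that its solution is a threshold rule, which is easy to store and to evaluate.

*Policies for the sensor–controller channel:* Xu and Hespanha [2] posed the trade-off between estimation error and transmission price as a dynamic program. Threshold rules are optimal for scalar plants [3], [6]. With an energy harvesting sensor they are also optimal for isotropic vector sources [4]. General conditions for such scalar results, obtained by folding the state space, appear in [5]. For other vector plants, [7] gives a constant-factor approximation under a condition on the dynamics, and the numerical solutions in [8] show that the silent region can be non-convex.

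*Policies for both channels:* Imer and Başar [9] obtained a threshold rule for choosing between measuring and controlling a scalar plant over ideal channels. Huang et al. [10] allowed packet drops and scheduled on the basis of packet ages. Dutta and Singh [1] moved the scheduler to an energy harvesting sensor that sees the state, and gave a threshold result for a scalar plant. They named two further problems: the efficient computation of the optimal policy, and the extension to vector plants.

*Complexity of scheduling and stopping:* Partially observed MDPs are PSPACE-hard [11], and choosing a subset of sensors for a Kalman filter is NP-hard [12]. The closest earlier result is due to Braverman and Pasricha [13], who proved that pricing options with unbounded compounding is PSPACE-hard. We share with that work the idea of imitating quantifiers by nested expectations and positive parts. In the other direction, Chen and Goldberg [14] solve broad classes of stopping problems in polynomial time to any fixed accuracy.

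These results do not determine the complexity of scheduling one linear Gaussian plant. In that problem the state is fully observed, the dynamics are time-invariant, the cost is a squared norm, and there are at most three actions. No discrete variable is available to carry a computation.

### B. Contributions

We address both problems raised in [1] for plants of arbitrary dimension. Our contributions are as follows.

1) We show that, along a single line of states, the optimal action can spell out any sequence computable in polynomial space (Theorem 1). This holds for all fixed rational channel, battery and discount parameters, provided that the channels sometimes succeed and the harvest is sometimes zero. The plants are nilpotent and have identity noise covariance.

2) We prove the same statement for event-triggered estimation with a linear predictor and a transmission price (Theorem 2).

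3) We deduce that identifying the optimal action is PSPACE-complete for plants with a given bound on the powers of the system matrix. We also show, without any complexity assumption, that an optimal trigger described by polynomial inequalities may need exponential size. Unlimited offline computation cannot always produce a polynomial-size optimal scheduler either, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ (Corollary 1).

4) The proof rests on the decision of *when to apply a stale command*. While the battery is empty, the sensor cannot refresh the controller's command, but it can time it. We show that this decision contains a stopping problem with arbitrary affine Gaussian payoffs, and that such a problem can simulate a Turing machine.

The matrices and states that we construct have entries with polynomially many digits. The gap between the two actions is at least one, but it is exponentially small relative to the total cost.

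*Notation:* $\mathbf 1\{\cdot\}$ is an indicator, $y^+=\max\{y,0\}$, $\|\cdot\|$ is the Euclidean norm, and $\varphi$ is the standard normal density. Integers are written in binary.

## II. Problem Formulation

### A. System Model

We use the vector form of the system in [1]. The plant evolves as

$$x(t+1)=Ax(t)+v(t)+w(t),\qquad x(t)\in\mathbb R^d,$$

where the $w(t)$ are i.i.d. $\mathcal N(0,I)$.

*Channel model:* In each slot the uplink is good with probability $1-p$ and the downlink with probability $1-q$. The sensor learns the outcome of each transmission after it is made.

*Scheduler and controller operations:* The sensor chooses $u(t)=0$ (idle), $u(t)=1$ (uplink) or $u(t)=2$ (downlink). The uplink requires $b(t)\ge1$, where the battery level obeys

$$b(t+1)=\min\{b(t)+\ell(t)-\mathbf 1\{u(t)=1\},\,B\}.$$

The harvests $\ell(t)\in\{0,\dots,L\}$ are i.i.d. with probabilities $p_\ell$. Noises, harvests and channel states are mutually independent, and independent over time.

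The controller holds a prediction $\hat x(t)$. A successful uplink sets $\hat x(t+1)=Ax(t)$. A successful downlink applies the deadbeat input $v(t)=-A\hat x(t)$ and uses up the command, so that $\hat x(t+1)=0$. Otherwise $\hat x(t+1)=A\hat x(t)$. The input is zero unless a downlink succeeds.

**Assumption 1.** The discount factor $\beta\in(0,1)$, the probabilities $p,q\in[0,1)$, the capacity $B\ge1$ and the harvest distribution are fixed and rational, and $p_0>0$.

If $p_0=0$, the battery places no restriction on the sensor after the first slot.

### B. Cost Function

A policy chooses $u(t)$ from the past actions and outcomes and the states up to time $t$. The goal is to minimize

$$J=\mathbb E\sum_{t\ge0}\beta^t\|x(t)\|^2. \tag{1}$$

We also consider the *estimation problem*, a discounted version of [2] with packet drops. There $e(t+1)=w(t)$ if the sensor transmits and the uplink is good, and $e(t+1)=Ae(t)+w(t)$ otherwise. The cost is

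$$\mathbb E\sum_{t\ge0}\beta^t\big(\|e(t)\|^2+\lambda\mathbf 1\{\text{transmit at }t\}\big). \tag{2}$$

## III. MDP Formulation

Let $e=x-\hat x$. Problem (1) is an MDP with state $(x,e,b)$ and transitions

$$(x,e)\mapsto\begin{cases}(Ax+w,\ w)&\text{successful uplink},\\ (Ae+w,\ Ae+w)&\text{successful downlink},\\ (Ax+w,\ Ae+w)&\text{otherwise.}\end{cases} \tag{3}$$

The reduced MDP in [1] replaces the post-control state $Ae+w$ by an independent Gaussian variable. Since the sensor knows $e$, we keep the exact state. We write $Q(x,e,b;u)$ for the infimum of (1) over policies that start in $(x,e,b)$ with action $u$. For (2) we write $Q^{\rm est}(e;u)$, where $u=1$ means transmit.

Two random times describe the fate of the initial state:

- $\tau$ is the slot of the first successful downlink if no uplink has succeeded before it, and $\tau=\infty$ otherwise. At $\tau$ the stale command is applied.
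- $\Theta$ is one plus the slot of the first successful downlink that follows a successful uplink.

Induction on (3) gives

$$x(t)=A^tx^\bullet+\sum_{s=\sigma(t)}^{t-1}A^{t-1-s}w(s). \tag{4}$$

For $t<\Theta$ we have $\sigma(t)=0$, with $x^\bullet=x(0)$ if $t\le\tau$ and $x^\bullet=e(0)$ if $t>\tau$. For $t\ge\Theta$ we have $x^\bullet=0$. In the estimation problem, $e(t)$ has the same form, with $x^\bullet=e(0)$ until the first successful transmission and $x^\bullet=0$ after it.

### A. Value Iteration

**Proposition 1.** *Given a rational $A$, an integer $N_A\ge\sup_{t\ge0}\|A^t\|$, a rational state, and an integer $a$ in unary, $Q$ can be computed to within $2^{-a}$ in polynomial space. The same holds for $Q^{\rm est}$, with $\lambda$ included in the input.*

*Proof.* By (4), every policy satisfies

$$\|x(t)\|\le N_A\Big(\|x(0)\|+\|e(0)\|+\sum_{s<t}\|w(s)\|\Big).$$

The cost beyond a horizon of polynomial length is therefore below $2^{-a}/3$.

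Round each noise coordinate to the nearest point of $2^{-j}\mathbb Z\cap[-j,j]$, obtaining $\bar w$. Under the same actions, harvests and channel states, the trajectory changes by at most $N_A\sum_{s<t}\|w(s)-\bar w(s)\|$. By the Cauchy–Schwarz inequality, a polynomial $j$ makes the change in cost smaller than $2^{-a}/3$, uniformly over policies that observe $w$. For the rounded plant, observing $w$ rather than $\bar w$ only supplies randomization, so it does not change the optimal cost.

It remains to evaluate a Bellman recursion of polynomial depth. Its states have polynomial length, and its sums have exponentially many terms. Depth-first evaluation, with probabilities and intermediate values kept to polynomially many digits, uses polynomial space. The proof for $Q^{\rm est}$ is identical. ∎

### B. An Auxiliary Stopping Problem

From now on, $\mathcal D$ is a set of non-negative integers decidable in polynomial space, $k\ge1$, and $r$ is an integer with $0\le r<2^k$. We use three terms.

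- An object is *computable* if it is specified by rational numbers that do not depend on $r$ and can be written down in time polynomial in $k$.
- A quantity is *moderate* if it has a computable upper bound valid for all $r$.
- A payoff is *simple* in some variables if it is an affine function of $r$ and those variables, plus a multiple of $r^2$.

The Gaussian constants, square roots and fixed algebraic numbers used below can be approximated in time polynomial in the number of digits.

Consider the following game. Independent standard normal variables $g_1,g_2,\dots$ are revealed one per stage. In each stage a finite list of offers is presented in order. The player may accept one offer, which ends the game. Refusing all offers pays zero.

**Proposition 2.** *There are a computable $\gamma>0$, computable offers $X_1,\dots,X_N$, each simple in the variables revealed so far, and a computable $X_0$, simple in no variables, such that the value $S$ of the game satisfies*

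$$X_0-S\ge\gamma/2\ \ (r\in\mathcal D),\qquad X_0-S\le-\gamma/2\ \ (r\notin\mathcal D).$$

*The coefficient of $r^2$ in $X_i$ is non-negative and non-increasing in $i\ge0$.*

*Proof.* Apply Lemma 2 of the appendix to the complement of $\mathcal D$. It gives computable $n$, numbers $h,\gamma>0$ and $\theta_j\ge0$, and affine functions $\psi_0(r)$ and $\psi_i(g,r)$, $g\in\mathbb R^n$, with the following property. Define

$$F(g)=\sum_{i=1}^n|g_i+h\psi_i(g,r)|-n+h\big(1+\psi_0(r)-r^2\big), \tag{5}$$

$$U_n=F^+,\qquad U_{j-1}(g_1,\dots,g_{j-1})=\Big(\int_{-1}^1U_j(g_1,\dots,g_{j-1},y)\varphi(y)\,dy-\theta_j\Big)^+. \tag{6}$$

Then $U_0\le\gamma$ for $r\in\mathcal D$, and $U_0\ge3\gamma$ for $r\notin\mathcal D$. We reproduce (6) with affine offers.

*A switch.* Let $g$ be standard normal, $\alpha=\mathbb P(|g|\le1)$ and $\mu=\mathbb E(|g|-1)^+$. For $K>0$ and any random variables $R,C$, the difference

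$$\max\{K(|g|-1)+R,\ C\}-\big[K(|g|-1)^++R\mathbf 1\{|g|>1\}+C\mathbf 1\{|g|\le1\}\big] \tag{7}$$

lies between $0$ and $\big(|R-C|-K\big||g|-1\big|\big)^+$. The latter is at most

$$(|R-C|-K^{1/3})^++K^{1/3}\mathbf 1\big\{\big||g|-1\big|\le K^{-2/3}\big\}.$$

So the expectation of (7) is at most $(\mathbb E(R-C)^2+2)K^{-1/3}$.

*The offers.* There are $2n$ stages. Put $t_j=\theta_j$ for $j\le n$, put $t_{n+1}=n-h(1+\psi_0(r)-r^2)$, and put $t_j=0$ for $j>n+1$. Let $D_{2n}=0$ and $D_{j-1}=D_j+K\mu+t_j$.

Stage $j\le n$ has the three offers $D_j$ and $D_j+K(\pm g_j-1)$. Stage $j=n+i$ has the four offers

$$D_j+K(\pm g_j-1)\pm\frac{g_i+h\psi_i(g_1,\dots,g_n,r)}{(1-\alpha)\alpha^{i-1}}.$$

Let $R_j$ be the absolute value of the last fraction for $j>n$, and let $R_j=0$ for $j\le n$. Finally, set $X_0=D_0+2\gamma$. The coefficient of $r^2$ is $h$ up to stage $n$ and zero afterwards.

*The value.* Let $D_j+C_j$ be the value after all offers of stage $j$ have been refused. Write $C_j'=C_j^+$ for $j\le n$ and $C'_j=C_j$ for $j>n$. With $\mathbb E_j$ denoting expectation over $g_j$,

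$$C_{2n}=0,\qquad C_{j-1}=\mathbb E_j\max\{K(|g_j|-1)+R_j,\ C_j'\}-K\mu-t_j.$$

Define $\bar C_j$ by the same recursion, with the maximum replaced by the bracket in (7). The terms in $K$ then cancel.

For $j>n$ the new recursion reads $\bar C_{j-1}=(1-\alpha)R_j+\alpha\bar C_j-t_j$, so $\bar C_n=F$. For $j\le n$ it reproduces (6), so $\bar C_j^+=U_j$.

The $\bar C_j$ and $R_j$ do not depend on $K$ and have moderate second moments. The maximum is $1$-Lipschitz, so the bound on (7) gives

$$\mathbb E|C_{j-1}-\bar C_{j-1}|\le\mathbb E|C_j-\bar C_j|+\big(\mathbb E(R_j-\bar C'_j)^2+2\big)K^{-1/3}.$$

A computable $K$ therefore makes $|C_0-\bar C_0|\le\gamma/4$. Since $X_0-S=2\gamma-C_0$, the claim holds with margin $3\gamma/4$.

Now round the irrational coefficients so that $\mathbb E\max_i|\text{change in }X_i|\le\gamma/8$. This changes each of $S$ and $X_0$ by at most $\gamma/8$. ∎

In the WNCS, a chance to stop arises only when the battery is empty and the downlink is good. These chances also cease at a random time. The next result removes both effects.

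Let $\nu$ be a fixed, possibly defective, distribution on $\{1,2,\dots\}$ with $\nu(1)>0$. Assume that its generating function is a ratio of polynomials with rational coefficients. *Opportunities* form a renewal process, started at time $0$, with increments distributed as $\nu$. Independently, let $\omega(0),\omega(1),\dots$ be i.i.d. standard normal, and let $\mathcal F_s=\sigma(\omega(0),\dots,\omega(s-1))$.

At an opportunity $s\in\{1,\dots,T\}$, the player knows $\mathcal F_s$ and may stop and collect $Y_s$. Never stopping pays zero. The value is $S_\nu=\sum_t\nu(t)\,\mathbb EV_t$, where $V_s=0$ for $s>T$ and

$$V_s=\max\Big\{Y_s,\ \sum_t\nu(t)\,\mathbb E[V_{s+t}\mid\mathcal F_s]\Big\}. \tag{8}$$

**Proposition 3.** *There are a computable $\gamma>0$ and computable $Y_0,\dots,Y_T$, with $Y_s$ simple in $\omega(0),\dots,\omega(s-1)$, such that*

$$Y_0-S_\nu\ge\gamma/4\ \ (r\in\mathcal D),\qquad Y_0-S_\nu\le-\gamma/4\ \ (r\notin\mathcal D).$$

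*If $\nu$ is proper, the coefficient of $r^2$ in $Y_s$ is non-negative and non-increasing in $s$.*

*Proof.* The generating function of $\nu$ is either a nonzero polynomial or, by Pringsheim's theorem, has a pole at its radius of convergence. Its value at $1$ is at most $1$. Hence there is an algebraic $\zeta\ge1$, strictly inside the disc of convergence, with $\sum_t\nu(t)\zeta^t=1$. The distribution $\tilde\nu(t)=\nu(t)\zeta^t$ is proper and has an exponential tail. If $\nu$ is proper, then $\zeta=1$.

Take the offers of Proposition 2 and a window length $\kappa$. Put $T=N\kappa$ and

$$Y_0=X_0,\qquad Y_s=\zeta^sX_i\quad\text{for }(i-1)\kappa<s\le i\kappa.$$

Identify $g_j$ with $\omega((i-1)\kappa)$, where $i$ is the first offer of stage $j$. Throughout window $i$, the player then knows exactly those $g_j$ that are known at offer $i$.

Dividing (8) by $\zeta^s$ shows that $S_\nu$ is the value of the problem with increments $\tilde\nu$ and payoff $X_i$ in window $i$. Every rule for that problem is a randomized rule for the game of Proposition 2, so $S_\nu\le S$.

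Conversely, an optimal rule for the game can be followed whenever every window contains an opportunity. This event is independent of the noise. It fails with probability at most $(T+1)\sum_{t>\kappa}\tilde\nu(t)$. Hence

$$S_\nu\ge S-2(T+1)\,\mathbb E\max_i|X_i|\sum_{t>\kappa}\tilde\nu(t).$$

For some $\kappa$ polynomial in $k$, the loss is below $\gamma/8$. Replacing each $\zeta^s$ by a sufficiently accurate rational number changes the value by at most another $\gamma/8$. ∎

### C. Realizing the Payoffs by a Plant

We now build a time-invariant plant whose costs can be programmed through its initial state. Fix an integer $H$ and numbers $\varepsilon\in(0,1]$ and $\Gamma\ge1$. The coordinates are a delay line $y_1,\dots,y_H$, outputs $o_1,\dots,o_{H+3}$, and a register $\xi_{i,1},\dots,\xi_{i,H}$ for each output. Let $A_0$ be the linear map

$$y_1\leftarrow0,\quad y_{j+1}\leftarrow y_j,\qquad \xi_{i,j}\leftarrow\xi_{i,j+1},\quad \xi_{i,H}\leftarrow0,\qquad o_i\leftarrow\xi_{i,1}+\varepsilon y_i,$$

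where $y_i=0$ for $i>H$. Let $W$ be diagonal, with entry $1$ on $y_1$, entry $\Gamma^2$ on the outputs, and entry $\Gamma$ elsewhere. The plant is

$$A=WA_0W^{-1}. \tag{9}$$

It satisfies $A^{H+1}=0$ and $d=O(H^2)$. Let $\omega(t)$ be the $y_1$-coordinate of $w(t)$.

A *load* is an array $m=(m_i(t))$ with $i\le H+3$ and $1\le t\le H$. Let $[m]$ be $W$ times the vector with $\xi_{i,t}=m_i(t)$ and all other coordinates zero. Put

$$c_m(t)=\sum_{i=1}^{H+3}m_i(t)^2+2\varepsilon\sum_{i=1}^{t-1}m_i(t)\,\omega(t-1-i).$$

**Proposition 4.** *Let $x(0)=[m]$ and $e(0)=[m']$, and let $\bar m\ge1$ bound the absolute values of all entries of the loads. For every policy, $\Gamma^{-4}J$ differs from*

$$\tilde J=\mathbb E\sum_{t=1}^H\beta^t\big(c_m(t)\mathbf 1\{t\le\tau\}+c_{m'}(t)\mathbf 1\{t>\tau\}\big)\mathbf 1\{t<\Theta\} \tag{10}$$

*by at most $c_d(\varepsilon^2+\bar m^2/\Gamma)$, where $c_d$ is polynomial in $d$.*

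*In the estimation problem with $e(0)=[m]$, the same bound holds between $\Gamma^{-4}\,\mathbb E\sum_t\beta^t\|e(t)\|^2$ and $\mathbb E\sum_{t=1}^H\beta^tc_m(t)\mathbf 1\{\text{no success before }t\}$.*

*Proof.* The matrix $\Gamma^{-2}W$ is within $1/\Gamma$ of the projection onto the outputs. The matrix $W^{-1}$ is within $1/\Gamma$ of the projection onto $y_1$. All entries of all powers of $A_0$ lie in $[0,1]$.

Substitute (9) into (4). Up to a remainder, $\Gamma^{-2}x(t)$ is supported on the outputs, and its $i$-th output is

$$m^\bullet_i(t)+\varepsilon\,\omega(t-1-i)\,\mathbf 1\{i\le H,\ t-1-i\ge\sigma(t)\}.$$

Here $m^\bullet$ is $m$, $m'$ or $0$ according to $x^\bullet$, and it is taken to vanish outside $1\le t\le H$. The norm of the remainder is at most a polynomial in $d$ times

$$\Gamma^{-1}\Big(\bar m+\sum_{s=(t-H-1)^+}^{t-1}\|w(s)\|\Big),$$

whatever the schedule.

Expand the square, and recall that $\sigma(t)=0$ whenever $m^\bullet\ne0$. The terms involving $m^\bullet$ but not the remainder give (10). The other terms have discounted expectation at most $c_d(\varepsilon^2+\bar m^2/\Gamma)$. The estimation problem is treated in the same way. ∎

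## IV. Structural Results

We first show that a large common load fixes every decision except the timing of the stale command.

**Definition 1 (Eager policy).** A policy is *eager* if it obeys two rules:

- Until an uplink has succeeded, it uses the uplink in every slot with $b(t)\ge1$.
- After that, it uses the downlink until a downlink succeeds.

Let $c(t)$ and $\Delta(t)$, for $1\le t\le T+1$, be square-integrable functions of the noise. Consider the cost

$$\tilde J=M^2\sum_{t=1}^{T+2}\beta^t\,\mathbb P(t<\Theta)+\mathbb E\sum_{t=1}^{T+1}\beta^t\big(c(t)-\Delta(t)\mathbf 1\{\tau<t\}\big)\mathbf 1\{t<\Theta\}. \tag{11}$$

Put $Z=\sum_t(|c(t)|+|\Delta(t)|)$ and $\eta=\beta^{T+2}(1-p)(1-q)$.

**Proposition 5.** *Suppose that $b(0)=0$. For every policy $\pi$ there is an eager policy $\pi'$ with the same first action such that*

$$\tilde J(\pi')\le\tilde J(\pi)+\frac{\mathbb EZ^2}{\eta M^2}.$$

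*Proof.* Let $\pi'$ copy $\pi$ until the first slot $s$ in which $\pi$ violates Definition 1, and let it act eagerly from that slot on. Let $\mathcal E=\{s\le T\}$. Outside $\mathcal E$, the two policies give the same second sum in (11). Their second terms thus differ by at most

$$2\,\mathbb E[Z\mathbf 1_{\mathcal E}]\le2\sqrt{\mathbb EZ^2\,\mathbb P(\mathcal E)}.$$

To compare the first terms, condition on the history at $s$ and couple the two continuations. Give them the same harvests and the same outcome for their $i$-th uplink attempt. Give them also the same outcome for their $i$-th downlink attempt after an uplink success. This preserves the law of each continuation.

Let $n(t)$ and $n'(t)$ count uplink attempts from slot $s$ on. Until $\pi'$ succeeds, we have $n'\ge n$ and $n'+b'\ge n+b$. Both inequalities follow by induction from

$$n'(t+1)=\min\{n'(t)+1,\ n'(t)+b'(t)\},\qquad n(t+1)\le\min\{n(t)+1,\ n(t)+b(t)\}$$

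and from the identity, valid for both policies,

$$n(t+1)+b(t+1)=\min\{n(t)+b(t)+\ell(t),\ n(t+1)+B\}.$$

So the uplink of $\pi'$ succeeds no later than that of $\pi$, and therefore $\Theta'\le\Theta$.

With probability $(1-p)(1-q)$, the first attempts of both kinds succeed. In that case $\Theta'\le s+2$, and $\Theta>\Theta'$ because $\pi$ lost slot $s$. Hence the first term of (11) is smaller under $\pi'$ by at least $\eta M^2\,\mathbb P(\mathcal E)$. Finally,

$$2\sqrt{\mathbb EZ^2\,\mathbb P(\mathcal E)}-\eta M^2\,\mathbb P(\mathcal E)\le\frac{\mathbb EZ^2}{\eta M^2}.\qquad∎$$

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal D$ be decidable in polynomial space. Given $k$, one can construct in time polynomial in $k$ a nilpotent rational matrix $A$ and rational vectors $x_0,x_1,e_0,e_1$ with the following property. For every integer $0\le r<2^k$, the state $\mathsf s(r)=(x_0+rx_1,\ e_0+re_1,\ 0)$ satisfies*

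$$Q(\mathsf s(r);0)-Q(\mathsf s(r);2)\ \begin{cases}\ge1&\text{if }r\in\mathcal D,\\ \le-1&\text{if }r\notin\mathcal D.\end{cases}$$

*Thus the unique optimal action at $\mathsf s(r)$ is the downlink if $r\in\mathcal D$, and idling otherwise.*

*Proof.* *Step 1: The opportunities.* Call a slot *open* if the battery is empty and no uplink has yet succeeded. Slot $0$ is open. Under all eager policies, the open slots and $\Theta$ are the same functions of the harvests and channel states. The only choice that affects $\tau$ is whether to try the downlink in an open slot.

Call an open slot $s\ge1$ an *opportunity* if its downlink is good. The opportunities form a renewal process that is independent of the noise. Its increment law $\nu$ is that of a hitting time in a fixed finite Markov chain with rational transition probabilities. Moreover, $\nu(1)=p_0(1-q)>0$. Proposition 3 therefore applies and supplies $\gamma$ and $Y_0,\dots,Y_T$.

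*Step 2: The running costs.* Let $G(t)=\mathbb P(\Theta>t)$ under an eager policy. The numbers $G(1),\dots,G(T+1)$ are computable, and $G(1)=1$. Define $\Delta(T+1),\dots,\Delta(1)$ successively by

$$\sum_{t=s+1}^{T+1}\beta^tG(t-s)\,\mathbb E[\Delta(t)\mid\mathcal F_s]=Y_s,\qquad s=T,\dots,0, \tag{12}$$

taking $\Delta(s+1)$ to be $\mathcal F_s$-measurable. Conditioning a simple payoff merely deletes some of its terms, so (12) is a triangular linear system for the coefficients. Its solution is computable and has the form

$$\Delta(t)=\sum_{i=1}^{t-1}a_{t,i}\,\omega(t-1-i)+\delta_t+\delta_t'r+\rho_tr^2. \tag{13}$$

*Step 3: The states.* Use the plant (9) with $H=T+2$. For $t\le T+1$, define the load $m$ with the upper signs and the load $m'$ with the lower signs:

$$\pm\frac{a_{t,i}}{4\varepsilon}\ \text{ on output }i\le t-1,$$

$$\frac{\delta_t+\delta_t'r\pm1}{2}\ \text{ on output }H+1,\qquad \frac{r(\rho_t\pm1)}{2}\ \text{ on output }H+2.$$

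On output $H+3$, both loads equal $M$ for all $1\le t\le H$. All other entries are zero.

The states $x(0)=[m]$ and $e(0)=[m']$ are affine in $r$. Direct substitution gives $c_m(t)-c_{m'}(t)=\Delta(t)$ for $t\le T+1$. Thus (10) equals (11) with $c(t)=c_m(t)-M^2$, which does not depend on $M$.

*Step 4: The eager values.* Fix an eager policy. Given $\tau=s$ and the history up to that slot, the event $\{t<\Theta\}$ has probability $G(t-s)$ and is independent of the noise. By (12),

$$\tilde J=J_0-\mathbb E[Y_\tau\mathbf 1\{\tau\le T\}],$$

where $J_0$ is the same for all eager policies.

The sensor can recover the past noise from its observations. Trying a bad downlink has the same effect as idling. So the sensor can implement the optimal rule for (8) by trying the downlink whenever that rule would stop. Its remaining information is independent of the future noise and opportunities, so it cannot do better.

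The least eager cost is therefore $J_0-S_\nu$ for first action $0$, and $J_0-(1-q)Y_0-qS_\nu$ for first action $2$. The difference is

$$(1-q)(Y_0-S_\nu). \tag{14}$$

By Proposition 3, this has the required sign and magnitude at least $(1-q)\gamma/4$.

*Step 5: The parameters.* Put $\gamma'=(1-q)\gamma/64$. The dimension depends only on $T$. Choose, in this order:

1. $\varepsilon$ with $c_d\varepsilon^2\le\gamma'$;
2. $M$ with $\mathbb EZ^2/(\eta M^2)\le\gamma'$;
3. $\Gamma$ with $c_d\bar m^2/\Gamma\le\gamma'$ and $8\gamma'\Gamma^4\ge1$.

Each choice has to beat a moderate quantity that depends only on earlier choices, so all three are computable.

By Propositions 4 and 5, each $\Gamma^{-4}Q(\mathsf s(r);u)$ is within $3\gamma'$ of the corresponding eager value. The magnitude of (14) is at least $16\gamma'$. Hence the difference of the $Q$-values has the sign of (14) and magnitude at least $10\gamma'\Gamma^4\ge1$. ∎

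The construction also applies to the estimation problem.

**Theorem 2.** *Fix rational $\beta\in(0,1)$ and $p\in[0,1)$, and let $\mathcal D$ be decidable in polynomial space. Given $k$, one can construct in time polynomial in $k$ a nilpotent rational $A$, a rational price $\lambda>0$ and rational vectors $e_0,e_1$ such that, for all integers $0\le r<2^k$,*

$$Q^{\rm est}(e_0+re_1;0)-Q^{\rm est}(e_0+re_1;1)\ \begin{cases}\ge1&\text{if }r\in\mathcal D,\\ \le-1&\text{if }r\notin\mathcal D.\end{cases}$$

*Proof.* The opportunities are now the good slots, so $\nu(t)=(1-p)p^{t-1}$ is proper. Take the $Y_s$ from Proposition 3, and write $\lambda=\Gamma^4(1-p)\lambda'$. Define

$$\beta^{s+1}c(s+1)=Y_s-\mathbb E[Y_{s+1}\mid\mathcal F_s]+\beta^s(1-\beta)\lambda'\qquad(0\le s<T),$$

and $\beta^{T+1}c(T+1)=Y_T+\beta^T\lambda'$. Telescoping gives

$$\sum_{t=s+1}^{T+1}\beta^t\,\mathbb E[c(t)\mid\mathcal F_s]-\beta^s\lambda'=Y_s,\qquad 0\le s\le T. \tag{15}$$

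Each $c(t)$ has the form (13). Here $\rho_t\ge0$, by the last assertion of Proposition 3. The coefficients $a_{t,i},\delta_t',\rho_t$ do not depend on $\lambda'$, and $\delta_t$ grows with $\lambda'$ at rate at least $1-\beta$.

Take $H=T+2$ and $e(0)=[m]$, where for $t\le T+1$

$$m_i(t)=\frac{a_{t,i}}{2\varepsilon}\ \ (i\le t-1),\qquad m_{H+1}(t)=\frac{\delta_t'}{2\varepsilon}+\varepsilon r,\qquad m_{H+2}(t)=r\sqrt{\rho_t},$$

$$m_{H+3}(t)=\Big(\delta_t-\frac{(\delta_t')^2+\sum_ia_{t,i}^2}{4\varepsilon^2}\Big)^{1/2},$$

and all other entries vanish. Then $c_m(t)=c(t)+\varepsilon^2r^2$ for $t\le T+1$.

Choose $\varepsilon$ first, then $\lambda'$ large enough to make the radicands positive. Next choose rational approximations of the square roots, and finally $\Gamma$. By Proposition 4, computable choices ensure that, for every policy, the normalized error cost is within $(1-p)\gamma/16$ of

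$$\mathbb E\sum_{t=1}^{T+1}\beta^tc(t)\mathbf 1\{t\le\tau\}.$$

Here $\tau$ is the slot of the first successful transmission.

Each attempt succeeds with probability $1-p$. So the normalized expected price paid up to $\tau$ is $\lambda'\,\mathbb E\beta^\tau$, with $\beta^\infty=0$. In the reduced cost, attempts after $\tau$ or after $T$ only add to the price, and can be discarded. By (15), the reduced cost is then a constant minus $\mathbb E[Y_\tau\mathbf 1\{\tau\le T\}]$.

As in Step 4 above, the optimal reduced costs for the two first actions differ by $(1-p)(Y_0-S_\nu)$. The true difference therefore has the required sign and magnitude at least $\Gamma^4(1-p)\gamma/8$. This is at least one for large $\Gamma$. ∎

**Corollary 1.** *The following statements hold for problem (1) under Assumption 1, and for problem (2) with fixed rational $\beta\in(0,1)$ and $p\in[0,1)$.*

*a) Given a rational plant (and price), a bound on $\sup_t\|A^t\|$, a rational state, and two actions whose $Q$-values are promised to differ by at least one, deciding which action is better is PSPACE-complete. Hardness holds already for nilpotent plants.*

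*b) Every finite binary sequence occurs as the sequence of optimal actions at equally spaced states on a line, for some plant.*

*c) For each $k$ there is a plant of dimension polynomial in $k$ whose optimal action changes at least $2^k-1$ times along a line. If a policy that is optimal at every state is a Boolean combination of $n_1$ polynomial inequalities of degree at most $n_2$, then $n_1n_2\ge2^{k-1}$.*

*d) Suppose that every nilpotent rational plant admits Boolean circuits that map rational states to optimal actions, of size bounded by one polynomial in the lengths of the problem data and the state. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* a) Membership is Proposition 1. For hardness, take $\mathcal D$ to be PSPACE-complete and map a $k$-bit integer $r$ to the plant and its $r$-th state. Since $A$ is nilpotent, a bound on its powers is computable.

b) Take $\mathcal D$ to be a finite set.

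c) Take $\mathcal D$ to be the even integers. Restrict the polynomials to the line and discard those that vanish identically. Each of the $2^k-1$ intervals $[r,r+1]$ must contain a root of a remaining polynomial. A root lies in at most two of these intervals, so $2n_1n_2\ge2^k-1$.

d) The plant and the line depend only on $k$. Composing the assumed circuit with the affine map from $r$ to the state decides $\mathcal D$ on all $k$-bit inputs. ∎

## V. Conclusion

We have analyzed the scheduling of a half-duplex WNCS with a vector plant and a sensor whose harvest is sometimes zero. When the dimension is unrestricted, the optimal action along a line of states can follow any sequence computable in polynomial space. This happens for nilpotent plants and for every fixed choice of the remaining parameters allowed by Assumption 1. It also happens in event-triggered estimation with a linear predictor. An exact structural theory for vector plants must therefore restrict the class of plants.

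Several questions remain. Our proof for problem (1) uses empty-battery slots, so it does not cover a sensor that harvests energy in every slot. It gives no lower bound in a fixed dimension. It also leaves open whether a schedule with relative error $\epsilon$ can be computed in time polynomial in both the dimension and $1/\epsilon$.

## Appendix: Preliminary Lemmas

The first lemma uses the midpoint recursion of Savitch [15]. Midpoints of a deterministic computation are unique, and this lets us replace existential quantifiers by sums.

**Lemma 1.** *There are computable $n$, $\mathcal A\subseteq\{1,\dots,n\}$ and affine functions $\psi_0,\dots,\psi_n$ such that*

$$P(z,r)=r^2-\psi_0(r)-\sum_{i=1}^nz_i\psi_i(z,r)$$

*is a non-negative integer for all $z\in\{\pm1\}^n$, and the following holds. Put $\chi_n(z)=\mathbf 1\{P(z,r)=0\}$ and*

$$\chi_{j-1}(\cdot)=\begin{cases}\chi_j(\cdot,1)\,\chi_j(\cdot,-1),&j\in\mathcal A,\\ \chi_j(\cdot,1)+\chi_j(\cdot,-1),&j\notin\mathcal A.\end{cases}$$

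*Then every $\chi_j$ takes values in $\{0,1\}$, and $\chi_0=\mathbf 1\{r\in\mathcal D\}$.*

*Proof.* Take a deterministic polynomial-space machine for $\mathcal D$. On $k$-bit inputs, encode its configurations by strings in $\{0,1\}^m$, with $m$ polynomial in $k$. One step is a map $\Phi:\{0,1\}^m\to\{0,1\}^m$ with a computable circuit. We may assume that the machine accepts by reaching a specified fixed point $c^\star$, and rejects by reaching a different fixed point.

Let $I_i(c,c')=\mathbf 1\{\Phi^{2^i}(c)=c'\}$. Then $r\in\mathcal D$ if and only if $I_m(c_r,c^\star)=1$, where $c_r$ is the initial configuration. Moreover,

$$I_i(c,c')=\sum_{c''}I_{i-1}(c,c'')\,I_{i-1}(c'',c'), \tag{16}$$

and at most one term is nonzero.

Introduce bits in the following order.

1. The first $k$ bits encode an integer $r'$ and define the pair $(c_{r'},c^\star)$.
2. Next come $m$ groups. Each consists of $m$ bits for a midpoint $c''$, followed by one bit that replaces the current pair $(c,c')$ by $(c,c'')$ or by $(c'',c')$. The positions of these selecting bits form $\mathcal A$.
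3. Last come two bits for each gate of a circuit that computes the final pair from all the earlier bits and tests whether $\Phi(c)=c'$. We use AND gates with possibly negated inputs.

For a gate with inputs $a,a'$ and bits $o,o'$, the equation $a+a'=2o+o'$ has a unique solution, in which $o=a\wedge a'$. Define

$$P=(r-r')^2+\sum_{\rm gates}(a+a'-2o-o')^2+(1-\text{circuit output})^2.$$

Writing each bit as $(1+z_i)/2$ puts $P$ in the stated form.

Summing $\chi_n$ over the gate bits gives $\mathbf 1\{r=r'\}\,I_0(c,c')$. By (16), processing each group raises the index of $I$ by one. Summing over the first $k$ bits then gives $I_m(c_r,c^\star)$. Each block of sums has non-negative integer terms and total at most one, so all partial sums lie in $\{0,1\}$. ∎

The second lemma replaces the bits by Gaussian variables. The function $F^+$ is supported near the vertices at which $P=0$, and it has almost the same shape near each of them. The recursion (6) preserves this property.

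**Lemma 2.** *Take $n$ and $\psi_i$ from Lemma 1. There are computable $h,\gamma>0$ and $\theta_j\ge0$ such that (5) and (6) give $U_0\ge3\gamma$ if $r\in\mathcal D$, and $U_0\le\gamma$ otherwise.*

*Proof.* *The shapes.* Put $a_j=8^{j-n}$. Let $c_j=2$ for $j\in\mathcal A$ and $c_j=1$ otherwise. For $u\ge0$, define

$$f_n(u)=(1-u)^+,\qquad \vartheta_j=\int_{a_{j-1}}^\infty f_j,\qquad f_{j-1}(u)=c_j\Big(\int_u^\infty f_j-\vartheta_j\Big)^+.$$

Each $f_j$ is non-increasing, is at most one, and vanishes beyond $a_j$. On $[0,a_j]$ it is a computable polynomial.

We claim that $f_j(0)>0$ and that $f_j$ has Lipschitz constant at most $2f_j(0)/a_j$. This is clear for $j=n$. If it holds for $j$, then $f_j\ge\frac34f_j(0)$ on $[0,a_{j-1}]$. Hence $f_{j-1}(0)\ge\frac34c_ja_{j-1}f_j(0)$. The Lipschitz constant of $f_{j-1}$ is at most $c_jf_j(0)$, so the claim holds for $j-1$.

It follows that $f_0(0)\ge2^{-O(n^2)}$ and

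$$\int_0^{a_{j-1}}f_j\le\frac{a_jf_j(0)}8\le\frac12\int_0^\infty f_j.$$

Thus $\int_0^\infty f_j\le2\vartheta_j$. Checking the cases $j\in\mathcal A$ and $j\notin\mathcal A$ now gives

$$\Big(\big(\chi_j(z,1)+\chi_j(z,-1)\big)\int_u^\infty f_j-c_j\vartheta_j\Big)^+=\chi_{j-1}(z)\,f_{j-1}(u). \tag{17}$$

*The parameters.* Choose a computable $\Lambda\ge1$ such that, for all $r$ and all $g,g'\in[-1,1]^n$,

$$\sum_{i=1}^n|\psi_i(g,r)|\le\Lambda,\qquad|1+\psi_0(r)-r^2|\le\Lambda,$$

$$\sum_{i=1}^n|\psi_i(g,r)-\psi_i(g',r)|\le\Lambda\|g-g'\|_1.$$

Set $h=f_0(0)/(20\cdot8^n\Lambda)$ and $\eta_j=h\,(h\varphi(1))^{n-j}$. Choose rational $\theta_j\ge0$ with $|\theta_j/\eta_{j-1}-c_j\vartheta_j|\le h$.

For $g\in[-1,1]^j$, let $z$ be its vector of signs, with the sign of zero taken as $+1$. Let $u=\sum_{i\le j}(1-|g_i|)/h$. We prove by backward induction that

$$U_j(g)=0\ \text{ if }u\ge2,\qquad\big|U_j(g)/\eta_j-\chi_j(z)f_j(u)\big|\le\epsilon_j, \tag{18}$$

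where $\epsilon_n=2h\Lambda$ and $\epsilon_{j-1}=8\epsilon_j+9h$.

*The case $j=n$.* If $hu>1/2$, then $F\le-hu+2h\Lambda<0$ and $f_n(u)=0$. If $hu\le1/2$, then every $|g_i|\ge1/2$, so $|g_i+h\psi_i|=|g_i|+hz_i\psi_i$. Since $\|g-z\|_1=hu$,

$$\big|F(g)/h-(1-P(z,r)-u)\big|\le h\Lambda u\le u/4.$$

Hence $F\le0$ if $P\ge1$ or $u\ge2$. In the remaining case the error is at most $2h\Lambda$.

*The induction step.* If $u\ge2$, the integrand in (6) vanishes, and so does $U_{j-1}$. In general, the integrand vanishes unless $1-|y|\le2h$. Substituting $y=\pm(1-hy')$ gives

$$\frac1{\eta_{j-1}}\int_{-1}^1U_j(g,y)\varphi(y)\,dy=\sum_\pm\int_0^2\frac{U_j(g,\pm(1-hy'))}{\eta_j}\,\frac{\varphi(1-hy')}{\varphi(1)}\,dy'.$$

The last ratio lies in $[1,1+4h]$. By (18), the right-hand side is within $8\epsilon_j+8h$ of $(\chi_j(z,1)+\chi_j(z,-1))\int_u^\infty f_j$. Subtract $\theta_j/\eta_{j-1}$, take positive parts and apply (17). This gives (18) for $j-1$.

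*Conclusion.* We have $\epsilon_0\le4\cdot8^n\Lambda h=f_0(0)/5$. So $U_0\ge\frac45\eta_0f_0(0)$ if $r\in\mathcal D$, and $U_0\le\frac15\eta_0f_0(0)$ otherwise. Any computable $\gamma$ between $\frac15\eta_0f_0(0)$ and $\frac4{15}\eta_0f_0(0)$ has the required property. ∎
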